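# Sharp Lower Bounds on the Number of Integral Points of Greedy $\{0,\pm1\}$-Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let a $d$-dimensional polytope be given by a greedy system of linear inequalities, in the sense of S. Fujishige, with coefficients in $\{0,\pm1\}$ and integer right-hand sides. Bounded subdifferentials of integer-valued integrally convex functions are examples. We prove that such a polytope has at least $\lceil\log_2(d+1)\rceil+1$ integral extreme points, and that its integral points span an affine space of dimension at least $\lceil\log_2(d+1)\rceil$. For every $d$ we construct a subdifferential that attains both bounds and has no further integral point. Points with a common denominator $k$ may fail to span the affine hull of the polytope for every $k\le d-2$, but they span it whenever $k$ exceeds a fixed polynomial in $d$. We also show that exactly $2^n-1$ evaluations are needed to find deterministically an integral subgradient at the origin of an integrally convex $f:\mathbb Z^n\to\mathbb Z$ with $f(\mathbf 0)=0$. Finally, we disprove for $n\ge3$ a proposed characterization of integral convexity by coordinate lines.

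Keywords: Greedy system, lexicographic optimality, integrally convex functions, integral subgradients

## 1. Introduction

This note starts from a theorem of K. Murota and A. Tamura [9]: an integer-valued integrally convex function has an integral subgradient at each point of its effective domain. They also observed that a bounded subdifferential has an integral extreme point, and later extended both facts to nonempty intersections with integral boxes [10]. S. Fujishige [5] explained the bounded case by means of *greedy systems of linear inequalities*. If such a system has coefficients in $\{0,\pm1\}$ and integer right-hand sides, then each of the $2^nn!$ signed linear orderings of the $n$ variables yields an integral, lexicographically optimal extreme point. We call the polytope of such a system *integrally greedy*.

For integer-valued L$^\natural$-convex and M$^\natural$-convex functions, subdifferentials are integral polyhedra [8]. This fails for integrally convex functions [9, Remark 3.1]. The survey [11] gives a three-dimensional example with six integral and eight nonintegral extreme points. One might still expect a $d$-dimensional integrally greedy polytope to contain $d+1$ affinely independent integral points. We show that the true guarantee is logarithmic.

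- The least possible number of integral points is exactly $\lceil\log_2(d+1)\rceil+1$. The same holds for integral extreme points and for lexicographically optimal solutions. The least possible dimension of the set of integral points is exactly $\lceil\log_2(d+1)\rceil$ (Theorems 3.3 and 4.3).
- The points with common denominator $k$ can lie in a proper face for all $k\le d-2$. They always span dimension $d$ when $k\ge(d+1)^{152}$ (Theorems 5.1 and 5.4). We do not determine the best exponent.

All the examples for these statements are subdifferentials of integer-valued integrally convex functions. The construction for the first statement uses the linear relaxation of all clauses implied by a set of $\{0,1\}$-vectors. Such relaxations, and their relation to resolution and backtrack-free search, are known from the work of J. N. Hooker [6] and of D. Davarnia and Hooker [3]. We realize them as subdifferentials and show that they are extremal among all integrally greedy polytopes.

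Section 2 collects the definitions. Section 3 proves the lower bounds, Section 4 gives the matching examples, and Section 5 treats denominators. Section 6 concerns the other results of [5]. There we show that the signed greedy procedure uses the least possible number of function evaluations, and that the strengthening of [5, Theorem 2.1] stated as [5, Theorem 2.2] is false for $n\ge3$. Section 7 records what remains open. Statement numbers for [5] refer to its version of December 1, 2018.

## 2. Definitions and Preliminaries

### 2.1. Signed vectors and lexicographically optimal solutions

Let $V$ be a set of $n\ge1$ elements. We write $\chi_X$ for the characteristic vector of $X\subseteq V$, and put $e_v=\chi_{\{v\}}$ and $x(X)=\sum_{v\in X}x(v)$. We write $z\sqsubseteq w$ if every nonzero component of $z$ has the same sign as the corresponding component of $w$. For $z\in\{0,\pm1\}^V$, the number of nonzero components is denoted by $|z|$. The projection of $P\subseteq\mathbb R^V$ to $\mathbb R^U$ is $P^U$, and $\dim P$ is the dimension of the affine hull of $P$.

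A *signed linear ordering* is a sequence $(a_1,\dots,a_n)$ of vectors from $E=\{\pm e_v\mid v\in V\}$ that uses each $v$ once. On a nonempty polytope $P$ it determines a unique point that lexicographically maximizes $(\langle a_1,x\rangle,\dots,\langle a_n,x\rangle)$. Let $\mathrm{Lex}(P)$ be the set of all points obtained in this way. They are extreme points of $P$.

### 2.2. Greedy systems

Let $P$ be a nonempty polytope with support function $h(w)=\max\{\langle w,x\rangle\mid x\in P\}$. Suppose that $P$ is described by
$$\langle z,x\rangle\le h(z)\qquad(z\in Q),\tag{2.1}$$
where $Q$ is finite. Following [5], the system is *greedy* if for each nonnegative combination $w=\sum\lambda_zz$ of $Q$ there is another one, $w=\sum\mu_zz$, that uses only vectors $z\sqsubseteq w$ and satisfies $\sum\mu_zh(z)\le\sum\lambda_zh(z)$. By linear programming duality, this means that every $w\in\mathbb R^V$ has a decomposition
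$$w=\sum_j\mu_jz_j,\qquad h(w)=\sum_j\mu_jh(z_j),\qquad \mu_j>0,\quad z_j\in Q,\quad z_j\sqsubseteq w.\tag{2.2}$$
A point of $P$ maximizing $w$ maximizes all the $z_j$. Hence, by Carathéodory's theorem, we may and do take the $z_j$ linearly independent.

We call $P$ *unit greedy* if it has a greedy system with $Q\subseteq\{0,\pm1\}^V\setminus\{\mathbf 0\}$. We call it *integrally greedy* if, in addition, $h(z)\in\mathbb Z$ for all $z\in Q$. The next lemma is essentially [5, Lemma 3.1 and Theorem 4.1].

**Lemma 2.1:** *Let $P$ be unit greedy and $\emptyset\ne U\subseteq V$. The inequalities of (2.1) supported in $U$ form a greedy system for $P^U$. If $P$ is integrally greedy, then $\mathrm{Lex}(P)\subseteq\mathbb Z^V$, and for every positive integer $k$ each point of $P^U\cap\frac1k\mathbb Z^U$ extends to a point of $P\cap\frac1k\mathbb Z^V$.*

(Proof) The first assertion is (2.2) for vectors $w$ supported in $U$. Now extend a point of $P^U$ one coordinate at a time. By the first assertion, the feasible values of the next coordinate form a nonempty interval. Each end of this interval is an integer plus a signed sum of coordinates already chosen. Choosing an end at every step proves the last assertion. Starting with no coordinate chosen gives $\mathrm{Lex}(P)\subseteq\mathbb Z^V$. □

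### 2.3. Integrally convex functions

Let $f:\mathbb Z^V\to\mathbb R\cup\{+\infty\}$ have a nonempty effective domain. Its *lower envelope* $\bar f(x)$ is the infimum of $\sum\lambda_zf(z)$ over all convex combinations $x=\sum\lambda_zz$ of integral points. The function $f$ is *discrete convex* if $\bar f=f$ on the effective domain. It is *integrally convex* (P. Favati and F. Tardella [4]) if, for every $x$, the infimum is unchanged when only points with $\|z-x\|_\infty<1$ are allowed.

We use two known facts. The first follows from [7, Theorem A.1] and the second from [4, Proposition 3.1]; see also [10, Theorems 2.1 and 2.2].

**(F1)** The function $f$ is integrally convex if for all $x,y\in\mathbb Z^V$ with $\|x-y\|_\infty\ge2$ there are $x',y'\in\mathbb Z^V$ such that
$$x'+y'=x+y,\qquad \|x'-y'\|_\infty\le1,\qquad f(x')+f(y')\le f(x)+f(y).$$

**(F2)** If $f$ is integrally convex and $f(\mathbf 0)=0$, then the subdifferential
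$$\partial f(\mathbf 0)=\{x\in\mathbb R^V\mid\langle z,x\rangle\le f(z)\ \ (z\in\mathbb Z^V)\}$$
is described by the inequalities with $z\in\{0,\pm1\}^V$.

This subdifferential is nonempty [9]. If it is bounded, then it is unit greedy, and it is integrally greedy when $f$ is integer-valued [5, Section 4]. We recall why. By (F2) and duality, $\bar f(\varepsilon w)\le\varepsilon h(w)$ for small $\varepsilon>0$. Integral convexity gives $\varepsilon w=\sum\lambda_zz$ with $z\in\{0,\pm1\}^V$, $z\sqsubseteq w$, and
$$\varepsilon h(w)\le\sum\lambda_zh(z)\le\sum\lambda_zf(z)=\bar f(\varepsilon w).$$
Thus equality holds throughout, which yields (2.2) for $Q=\{z\in\{0,\pm1\}^V\setminus\{\mathbf 0\}\mid f(z)=h(z)\}$.

## 3. Lower Bounds for Lexicographically Optimal Solutions and Integral Points

By Lemma 2.1, a unit greedy polytope has the following property.

**(Π)** *Every coordinate projection is described by inequalities with coefficients in $\{0,\pm1\}$.*

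For $a\in E$, let $F_a$ be the face of $P$ on which $a$ is maximized. This face is obtained by fixing one coordinate, so it inherits (Π). The set $\mathrm{Lex}(F_a)$ consists of the points of $\mathrm{Lex}(P)$ given by orderings that begin with $a$.

**Lemma 3.1:** *Let $P$ satisfy* (Π).

1. *For $a\in E$ and $b\in E\cup\{\mathbf 0\}$, some point of $\mathrm{Lex}(F_a)$ maximizes $a-b$ over $P$.*
2. *If $|V|=2$, every extreme point of $P$ belongs to $\mathrm{Lex}(P)$.*

(Proof) Part 1 is clear for $b\in\{\mathbf 0,a,-a\}$. Otherwise let $x$ be optimal for an ordering that begins with $a,-b$, and let $R$ be the projection of $P$ to these two coordinates. The point $x$ maximizes $a-tb$ for all small $t\ge0$. If there is a largest such $t$, then $a-tb$ is normal to a one-dimensional face of $R$. By (Π), this normal is proportional to a $\{0,\pm1\}$-vector, so $t=1$. Hence $x$ maximizes $a-tb$ for all $t\in[0,1]$.

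When $|V|=2$, the eight cones generated by such pairs $a,a-b$ cover the plane. Thus every linear function is maximized at a point of $\mathrm{Lex}(P)$, which proves part 2. □

The next lemma uses a theorem of L. Danzer and B. Grünbaum [2]: *if any two distinct points of a finite set $X\subseteq\mathbb R^s$ lie on two distinct parallel supporting hyperplanes of $X$, one on each, then $|X|\le2^s$.* Let $D(P)$ denote the linear span of the differences of points of $\mathrm{Lex}(P)$.

**Lemma 3.2:** *Let $P$ satisfy* (Π). *Let $B$ be a nonempty set of linear functions on $D(P)$, each the restriction of a member of $E\cup\{\mathbf 0\}$. Then $|B|\le3^s$, where $s=\dim B$.*

(Proof) We use induction on $s+\dim P$. The case $s=0$ is trivial, so let $s\ge1$. Identify each member of $B$ with one representative in $E\cup\{\mathbf 0\}$, taking $\mathbf 0$ for the zero function. For nonzero $a\in B$ we have $\dim F_a<\dim P$ and $D(F_a)\subseteq D(P)$. Let $B_a$ be the set of restrictions of members of $B$ to $D(F_a)$.

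Suppose that $k=\dim B_a\ge1$ for some nonzero $a\in B$. Induction applied to $F_a$ gives $|B_a|\le3^k$. Each fiber of the restriction map $B\to B_a$ has dimension at most $s-k$. By induction applied to $P$, it has at most $3^{s-k}$ members. Hence $|B|\le3^s$.

Otherwise $a-b$ is constant on $\mathrm{Lex}(F_a)$ for all $a,b\in B$ with $a\neq\mathbf 0$. Choose $x_a\in\mathrm{Lex}(F_a)$. By Lemma 3.1, this single point maximizes $a-b$ over $P$ for every $b\in B$. For distinct nonzero $a,b\in B$, the nonconstant function $a-b$ therefore has its maximum at $x_a$ and its minimum at $x_b$.

Evaluate the points $x_a$ on $s$ differences that form a basis of the span of $B-B$. Their images in $\mathbb R^s$ are distinct and satisfy the hypothesis of the Danzer–Grünbaum theorem. Consequently $|B|\le2^s+1\le3^s$. □

**Theorem 3.3:** *Let $P$ be a unit greedy polytope of dimension $d$. Then:*

(a) $|\mathrm{Lex}(P)|\ge\lceil\log_2(d+1)\rceil+1$;

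(b) $\dim\mathrm{Lex}(P)\ge\log_3(2d+1)$;

(c) *if $P$ is integrally greedy, it has at least $\lceil\log_2(d+1)\rceil+1$ integral extreme points, and* $\dim(P\cap\mathbb Z^V)\ge\lceil\log_2(d+1)\rceil$.

(Proof) We may assume $d\ge1$. Choose $U\subseteq V$ with $|U|=\dim P^U=d$, and put $E_U=\{\pm e_v\mid v\in U\}$. The difference of two distinct members of $E_U\cup\{\mathbf 0\}$ is nonconstant on $P$.

(a) For $a\in E_U$, put $L_a=\mathrm{Lex}(P)\cap F_a$. This set is nonempty and disjoint from $L_{-a}$, so it is a proper subset of $\mathrm{Lex}(P)$. Suppose that $L_a=L_b$. Then $a-b$ is constant on this set. By Lemma 3.1, it attains there both its maximum and its minimum over $P$. Hence $a=b$. We have found $2d$ distinct nonempty proper subsets, so
$$2d\le2^{|\mathrm{Lex}(P)|}-2.$$

(b) By Lemma 3.1, each difference of two members of $E_U\cup\{\mathbf 0\}$ attains its maximum and minimum over $P$ on $\mathrm{Lex}(P)$. These $2d+1$ vectors therefore have distinct restrictions to $D(P)$. Apply Lemma 3.2.

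(c) The first assertion follows from (a) and Lemma 2.1. For the second we count parity classes, as in Minkowski's bound on the number of facets of a lattice Voronoi cell.

Let $\Lambda$ be the group generated by the differences of integral points of $P$. It is free of rank $r=\dim(P\cap\mathbb Z^V)$. For $v\in U$, define a homomorphism $\varphi_v:\Lambda\to\mathbb Z/2\mathbb Z$ by $\varphi_v(x)=x(v)\bmod2$.

The interval $P^{\{v\}}$ has positive length and integral ends. It contains two consecutive integers, and both extend to integral points of $P$. Thus $\varphi_v\ne0$.

For distinct $u,v\in U$, the polygon $P^{\{u,v\}}$ is two-dimensional. Its extreme points are integral by Lemmas 2.1 and 3.1. It therefore contains a lattice triangle of area $1/2$, whose edge vectors generate $\mathbb Z^2$. Extending the three vertices to integral points of $P$, we see that $\Lambda$ projects onto $\mathbb Z^{\{u,v\}}$. Thus $\varphi_u\ne\varphi_v$.

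There are only $2^r-1$ nonzero homomorphisms $\Lambda\to\mathbb Z/2\mathbb Z$, so $d\le2^r-1$. □

## 4. Subdifferentials with Prescribed Integral Points

For $x,y\in\mathbb Z^V$, obtain $x\sqcup y$ and $x\sqcap y$ by rounding each component of $(x+y)/2$ away from zero and toward zero, respectively. On $\{0,\pm1\}^V$ these are the two operations in the bisubmodular inequality. Define
$$q(z)=\sum_{v\in V}\frac{z(v)(z(v)+1)}2,\qquad\gamma(x,y)=\sum_{v\in V}\left\lfloor\frac{(x(v)-y(v))^2}4\right\rfloor.$$
A computation in each coordinate gives
$$q(x)+q(y)-q(x\sqcup y)-q(x\sqcap y)=\gamma(x,y).\tag{4.1}$$
Note that $\partial q(\mathbf 0)=[0,1]^V$. For $T\subseteq\mathbb Z^V$, let $1_T$ be the function equal to $1$ on $T$ and $0$ elsewhere.

**Lemma 4.1:** *Suppose that $x\sqcup y\in T$ whenever $x,y\in T$ and $\gamma(x,y)=1$. Then $q-1_T$ is integrally convex.*

(Proof) If $\|x-y\|_\infty\ge2$, then $\gamma(x,y)\ge1$. The hypothesis gives
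$$1_T(x)+1_T(y)\le\gamma(x,y)+1_T(x\sqcup y).$$
By (4.1), (F1) applies with $x'=x\sqcup y$ and $y'=x\sqcap y$. □

We say that $s\in\{0,1\}^V$ *agrees with* $z\in\mathbb Z^V$ if $s(v)=1$ whenever $z(v)>0$ and $s(v)=0$ whenever $z(v)<0$. For nonempty $S\subseteq\{0,1\}^V$, define
$$T_S=\{z\in\mathbb Z^V\mid\text{no }s\in S\text{ agrees with }z\},\qquad f_S=q-1_{T_S}.$$

**Theorem 4.2:** *For every nonempty $S\subseteq\{0,1\}^V$, the function $f_S:\mathbb Z^V\to\mathbb Z$ is integrally convex, and $P=\partial f_S(\mathbf 0)$ is a polytope with*
$$P\cap\mathbb Z^V=\mathrm{Lex}(P)=S.$$
*If no coordinate is constant on $S$ and no two coordinates are equal or complementary on $S$, then $\dim P=n$.*

(Proof) Let $\gamma(x,y)=1$. Then $x$ and $y$ have strictly opposite signs in at most one coordinate. In every other coordinate, $x\sqcup y$ has the sign of whichever of $x,y$ is nonzero. Hence a vector $s$ that agrees with $x\sqcup y$ agrees with $x$ or with $y$. (This is the resolution rule for clauses.) Thus Lemma 4.1 applies to $T_S$.

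Since $f_S(\mathbf 0)=0$ and $f_S\le q$, we have $P\subseteq[0,1]^V$. For $s\in\{0,1\}^V$ and $z\in\{0,\pm1\}^V$, we have $\langle z,s\rangle\le q(z)$, with equality exactly when $s$ agrees with $z$. By (F2), this gives $S\subseteq P$. A vector $s\in\{0,1\}^V\setminus S$ violates the inequality for $z=2s-\chi_V\in T_S$. So $P\cap\mathbb Z^V=S$, and Lemma 2.1 gives $\mathrm{Lex}(P)\subseteq S$. Conversely, $s\in S$ is optimal for any ordering with the signs of $2s-\chi_V$.

Now assume the additional hypothesis. For nonzero $z\in\{0,\pm1\}^V$, the slack of $\langle z,x\rangle\le f_S(z)$ at $\frac12\chi_V$ is
$$\frac{|z|}2-1_{T_S}(z).$$
No vector with $|z|=1$ belongs to $T_S$. Hence this slack is nonnegative, and it can vanish only if $|z|=2$. In that case $\langle z,\cdot\rangle$ is nonconstant on $S$, so the barycenter of $S$ has positive slack. The midpoint of $\frac12\chi_V$ and the barycenter therefore satisfies all these inequalities strictly. □

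**Theorem 4.3:** *Let $d,r$ be positive integers with $\log_2(d+1)\le r\le d$. There is an integrally convex function $f:\mathbb Z^d\to\mathbb Z$ such that $\partial f(\mathbf 0)$ is a $d$-dimensional polytope with exactly $r+1$ integral points. These points are affinely independent and are precisely its lexicographically optimal solutions.*

(Proof) Let $V$ be a family of $d$ distinct nonempty subsets of $\{1,\dots,r\}$ that includes all singletons. Put $s_0=\mathbf 0$. For $i=1,\dots,r$, let $s_i(v)=1$ if $i\in v$ and $s_i(v)=0$ otherwise. The singleton coordinates show that $S=\{s_0,\dots,s_r\}$ is affinely independent. The coordinates are nonconstant and pairwise distinct on $S$. No two are complementary, since all vanish at $s_0$. Apply Theorem 4.2. □

The choice $r=\lceil\log_2(d+1)\rceil$ shows that parts (a) and (c) of Theorem 3.3 are sharp for every $d$. For instance, a bounded subdifferential of dimension $1023$ can have just eleven integral points, and it cannot have fewer.

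## 5. Points with Bounded Denominators

We next ask how large a denominator is needed to recover the dimension. No fixed denominator suffices.

**Theorem 5.1:** *For every $d\ge3$ there is an integer-valued integrally convex function $f$, with effective domain $\{0,\pm1\}^d$, such that $\partial f(\mathbf 0)$ is a $d$-dimensional simplex and one of its facets contains $\partial f(\mathbf 0)\cap\frac1k\mathbb Z^d$ for all $k=1,\dots,d-2$.*

(Proof) Let $|V|=d$. On $\{0,\pm1\}^V$ put $f(z)=\max_vz(v)$, except that $f(\chi_V)=2$. Let $x,y$ be points of this domain with $\|x-y\|_\infty=2$, and put $p=(x+y)/2$. Then $p$ has a zero component, so neither $\lceil p\rceil$ nor $\lfloor p\rfloor$ equals $\chi_V$. Hence
$$f(\lceil p\rceil)+f(\lfloor p\rfloor)=2\max_vp(v)\le f(x)+f(y),$$
and $f$ is integrally convex by (F1).

The system for $\partial f(\mathbf 0)$ includes
$$x(V)\ge1,\qquad x(V\setminus\{v\})\le1\quad(v\in V).$$
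These inequalities define the simplex with extreme points $e_v$ $(v\in V)$ and $\chi_V/(d-1)$. For all $z\in\{0,\pm1\}^V$ we have $z(v)\le f(z)$ and $z(V)\le(d-1)f(z)$. So all these extreme points are subgradients, and the simplex equals $\partial f(\mathbf 0)$.

On this simplex, $1\le x(V)\le1+1/(d-1)$. If $kx$ is integral and $k\le d-2$, this forces $x(V)=1$. □

General $\{0,\pm1\}$-systems with integer right-hand sides can require exponential denominators. An example is $0\le x_1\le1$ together with $0\le x_i\le y_i$ and $x_i+y_i\le x_{i-1}$ for $i\ge2$, which imply $x_i\le2^{1-i}$. We show that greediness excludes this behavior. First we need a lemma of linear algebra, whose second case uses the pigeonhole argument of Siegel's lemma.

**Lemma 5.2:** *Let $N\ge400$ and let $y_1,\dots,y_N\in\{0,\pm1\}^m$ be linearly independent. There is a real combination $u=\sum_j\theta_jy_j$ such that*
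$$\|\theta\|_1\le N^2,\qquad\|u\|_\infty\ge1,\qquad\|u\|_1\le mN^{-1/4}.$$

(Proof) Let $Y$ be the matrix with columns $y_j$. Let $H\subseteq\mathbb R^m$ be spanned by the left singular vectors of $Y$ whose singular values are at least $\sqrt m/N$. Let $\pi$ be the orthogonal projection onto $H$.

Suppose that $\dim H\ge\sqrt N$. The trace of $\pi$ is $\dim H$, so some diagonal entry satisfies $\pi_{ii}\ge\sqrt N/m$. Put $u=\pi e_i/\pi_{ii}$. Then $u(i)=1$ and $\|u\|_2^2=1/\pi_{ii}\le m/\sqrt N$. Hence $\|u\|_1\le\sqrt m\,\|u\|_2\le mN^{-1/4}$. Since $u\in H$, we have $u=Y\theta$ with $\|\theta\|_2\le N\|u\|_2/\sqrt m\le N$. Thus $\|\theta\|_1\le N^2$.

Suppose that $\dim H<\sqrt N$. For $\eta\in\{0,1\}^N$, the coordinates of $\pi Y\eta$ in an orthonormal basis of $H$ lie in $[-N\sqrt m,N\sqrt m]$. Divide this interval into $2N^2$ pieces of length $\sqrt m/N$. Since $(2N^2)^{\sqrt N}<2^N$ for $N\ge400$, two distinct vectors $\eta$ give points in the same cell. Let $\theta$ be their difference, so that $\|\theta\|_1=\|\theta\|_2^2\le N$.

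The vector $u=Y\theta$ is integral, and it is nonzero by linear independence. Moreover,
$$\|u\|_1\le\|u\|_2^2=\|\pi u\|_2^2+\|u-\pi u\|_2^2\le\sqrt N\,\frac m{N^2}+\frac m{N^2}\,N\le mN^{-1/4}.\qquad\square$$

Let $\omega(w)=h(w)+h(-w)$ be the width of $P$ in direction $w$. It is a norm when $P$ is full-dimensional.

**Lemma 5.3:** *If $P\subseteq\mathbb R^V$ is full-dimensional and integrally greedy, then $\omega(z)\ge|z|^{-150}$ for every nonzero $z\in\{0,\pm1\}^V$.*

(Proof) In a decomposition (2.2) we have
$$h(w)-\langle w,x\rangle=\sum_j\mu_j\bigl(h(z_j)-\langle z_j,x\rangle\bigr),$$
and all terms are nonnegative on $P$. Together with $z_j\sqsubseteq w$, this gives
$$\omega(z_j)\le\frac{\omega(w)}{\mu_j},\qquad\sum_j\mu_j\ge\|w\|_\infty,\qquad\sum_j\mu_j|z_j|=\|w\|_1.\tag{5.1}$$

We use induction on $m=|z|$. If $z,-z\in Q$, then $\omega(z)$ is a positive integer and we are done. By (2.2), this covers $m=1$. Otherwise we may assume $z\notin Q$. It suffices to find a nonzero $z'\in\{0,\pm1\}^V$ and a real $t\ge2$ such that
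$$|z'|\le m/t,\qquad\omega(z')\le t^{150}\omega(z).\tag{5.2}$$
Indeed, induction then gives $\omega(z)\ge t^{-150}(m/t)^{-150}=m^{-150}$.

Let $W$ be the support of $z$. Let $N$ be the largest integer for which there are $N$ linearly independent $\{0,\pm1\}$-vectors supported in $W$, each of width at most $N^{10}\omega(z)$. The vector $z$ shows that $N\ge1$, and clearly $N\le m$.

*Claim.* Let $w$ be supported in $W$ with $\omega(w)\le N^{12}\omega(z)$. Let $J$ be a set of indices in (2.2) with $\sum_{j\in J}\mu_j\ge1/2$. Then $\omega(z_j)\le16N^{16}\omega(z)$ for some $j\in J$.

To prove the claim, number the indices of $J$ as $1,2,\dots$ with $\mu_1\ge\mu_2\ge\cdots$. Since $\sum_{j\ge1}1/(4j^2)<1/2$, some $j$ satisfies $\mu_j\ge1/(4j^2)$. By (5.1), the linearly independent vectors $z_1,\dots,z_j$ all have width at most $4j^2N^{12}\omega(z)$. If $j\ge2N^2$, this bound is at most $j^{10}\omega(z)$, contrary to the maximality of $N$. So $j<2N^2$, and the claim follows.

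*Case $N<400$.* Apply the claim to $w=z$ and the set of all indices. We obtain $y\in Q$ with $y\sqsubseteq z$ and $\omega(y)\le2^{148}\omega(z)$. Since $z\notin Q$, both $y$ and $z-y$ are nonzero $\{0,\pm1\}$-vectors, and their supports partition $W$. Both have width at most $(2^{148}+1)\omega(z)$. One of them satisfies (5.2) with $t=2$.

*Case $N\ge400$.* Apply Lemma 5.2 in $\mathbb R^W$ to the $N$ vectors in the definition of $N$. The resulting vector $u$ satisfies $\omega(u)\le N^{12}\omega(z)$. Decompose $u$ as in (2.2), and put $J=\{j\mid|z_j|\le2\|u\|_1\}$. By (5.1), the total weight is at least $1$ and the weight outside $J$ is at most $1/2$.

Put $t=N^{1/4}/2\ge2$. The claim gives a vector $z'=z_j$ with $|z'|\le2mN^{-1/4}=m/t$ and
$$\omega(z')\le16(2t)^{64}\omega(z)\le t^{132}\omega(z).$$
This proves (5.2). □

**Theorem 5.4:** *Let $P\subseteq\mathbb R^V$ be an integrally greedy polytope of dimension $d\ge1$. Then $\dim(P\cap\frac1k\mathbb Z^V)=d$ for every integer $k\ge(d+1)^{152}$. If $d=n$, then $P$ contains an $\ell_\infty$-ball of radius $(d+1)^{-152}$.*

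(Proof) First let $d=n$. The centroid $g$ of a convex body in $\mathbb R^d$ satisfies the classical inequality $h(z)-\langle z,g\rangle\ge\omega(z)/(d+1)$ (see [1]). By Lemma 5.3, every inequality of (2.1) has slack at least $(d+1)^{-151}$ at $g$. Since $|z|\le d$, the stated ball centered at $g$ lies in $P$. Its side length is at least $2/k$, so it contains all vertices of a cell of the grid $\frac1k\mathbb Z^V$.

In general, apply this to a projection $P^U$ with $|U|=\dim P^U=d$, and extend the resulting points by Lemma 2.1. □

## 6. The Greedy Procedure and the Characterization of Integral Convexity

### 6.1. The number of function evaluations

Consider the problem of finding a point of $\partial f(\mathbf 0)\cap\mathbb Z^V$, where $f:\mathbb Z^V\to\mathbb Z$ is integrally convex, satisfies $f(\mathbf 0)=0$, and is given by an evaluation oracle. We combine Lemma 4.1 with the standard method of hiding a perturbation.

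**Theorem 6.1:** *The deterministic worst-case number of evaluations for this problem is exactly $2^n-1$. A randomized algorithm that succeeds with probability at least $\frac12+\varepsilon$ on every instance needs at least $2\varepsilon(2^n-1)$ evaluations in the worst case.*

(Proof) For the upper bound we use the signed greedy procedure of [5] with all signs positive. The lexicographic maximum $x$ of $\partial f(\mathbf 0)$ for $(e_{v_1},\dots,e_{v_n})$ satisfies
$$x(v_i)=\min\bigl\{f(\chi_X)-x(X\setminus\{v_i\})\bigm|v_i\in X\subseteq\{v_1,\dots,v_i\}\bigr\}.$$
Here "$\le$" is feasibility. A set attaining equality comes from (2.2), applied to rapidly decreasing positive weights on $v_1,\dots,v_i$. The recursion evaluates $f$ once for each nonempty $X\subseteq V$.

For the lower bound, let $\emptyset\ne U\subseteq V$ and $\beta\in\{0,1\}$. Let $T_{U,\beta}$ consist of the $\{0,\pm1\}$-vectors whose support is exactly $U$ and whose number of positive components has parity $\beta$. Distinct members of $T_{U,\beta}$ have opposite signs in at least two coordinates. Hence $f_{U,\beta}=q-1_{T_{U,\beta}}$ is integrally convex by Lemma 4.1.

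An integral subgradient $x$ of $f_{U,\beta}$ at $\mathbf 0$ lies in $\{0,1\}^V$ and satisfies $x(U)\not\equiv\beta\pmod2$. Otherwise it would violate the inequality for the vector equal to $2x-\chi_V$ on $U$ and zero elsewhere.

Run a deterministic algorithm with at most $\kappa$ evaluations on $q$. The $2(2^n-1)$ sets $T_{U,\beta}$ are pairwise disjoint. So on all but at most $\kappa$ of the functions $f_{U,\beta}$, the algorithm receives the same answers and returns the same vector. That vector is correct for at most one $\beta$ for each $U$. The success probability on a uniformly random $f_{U,\beta}$ is therefore at most
$$\frac12+\frac{\kappa}{2(2^n-1)}.$$
This gives the deterministic bound. Averaging over the random choices of an algorithm gives the randomized bound. □

### 6.2. Restrictions to coordinate affine subspaces

An *integral coordinate affine subspace* $\mathbf A\subseteq\mathbb R^V$ is obtained by fixing some coordinates at integer values. Consider the condition

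**(‡)** *the lower envelope of the restriction of $f$ to $\mathbf A\cap\mathbb Z^V$ equals $\bar f$ on $\mathbf A$.*

According to [5, Theorem 2.1], a discrete convex function is integrally convex if and only if (‡) holds for every such $\mathbf A$ that meets the effective domain of $\bar f$. Theorem 2.2 of [5] asserts that subspaces of dimension zero or one suffice. In fact, not even one subspace of dimension between $1$ and $n-1$ can be left out.

**Theorem 6.2:** *Let $\mathbf A$ be an integral coordinate affine subspace with $1\le\dim\mathbf A\le n-1$. There is a discrete convex function $f:\mathbb Z^V\to\mathbb Z$ for which* (‡) *fails on $\mathbf A$ and holds on every other integral coordinate affine subspace.*

(Proof) After a translation, $\mathbf A=\{x\mid x(w)=0\ (w\in W)\}$, where both $W$ and $U=V\setminus W$ are nonempty. For $w\in W$, put $s_w^+=e_w+\chi_U$ and $s_w^-=-e_w$. Let $S$ be the set of these points, and define
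$$f(z)=2\sum_{w\in W}z(w)^2+2\sum_{u\in U}z(u)(z(u)-1)-3\cdot1_S(z).$$
Then $f=-1$ on $S$ and $f\ge0$ elsewhere. Every pair $s_w^\pm$ has midpoint $\frac12\chi_U\in\mathbf A$, while $S\cap\mathbf A=\emptyset$. Thus (‡) fails on $\mathbf A$.

Let $\mathbf A'\ne\mathbf A$ be another such subspace, and let $x\in\mathbf A'$. Since $f$ grows quadratically, $\bar f(x)$ is attained by a convex combination with positive weights on a finite set $Z\subseteq\mathbb Z^V$. We modify this combination so that it uses only points of $\mathbf A'$.

If $\|y-z\|_\infty\ge2$ and $y,z$ are not both in $S$, then (4.1) gives
$$f(y)+f(z)-f(y\sqcup z)-f(y\sqcap z)\ge4\gamma(y,z)-3>0.$$
By optimality, two points of $Z$ at $\ell_\infty$-distance at least two therefore both lie in $S$. They must then form a pair $s_w^\pm$.

Call a coordinate $v$ *bad* if it is fixed on $\mathbf A'$ but is not constant on $Z$. If there is no bad coordinate, then $Z\subseteq\mathbf A'$ and we are done. Let $v$ be bad. Since $x(v)$ is an integer, $Z$ has points above and below this value in coordinate $v$. Any point above and any point below differ there by at least two. It follows that $v\in W$, that $x(v)=0$, and that $s_v^\pm$ are exactly the points of $Z$ with nonzero $v$th component. These two points have equal weights.

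Every other point of $Z$ is within distance one of both $s_v^+$ and $s_v^-$. Hence $Z$ lies in the box $[-1,1]^W\times[0,1]^U$. The midpoint of $s_v^\pm$ is the center of this box, so $x$ lies in its interior. Consequently $\mathbf A'$ fixes only coordinates in $W$, all at zero.

Since $\mathbf A'\ne\mathbf A$, some $w\in W$ is not fixed on $\mathbf A'$. Then $s_w^\pm\in\mathbf A'$. For each bad $v$, transfer the weights of $s_v^\pm$ to $s_w^\pm$. This preserves both $x$ and the value of the combination, and all points now lie in $\mathbf A'$. Thus (‡) holds on $\mathbf A'$. The case $\dim\mathbf A'=0$ shows that $f$ is discrete convex. □

Taking $\dim\mathbf A=2$ disproves [5, Theorem 2.2] for every $n\ge3$. For $n=3$, the counterexample is $2z_1^2+2z_2(z_2-1)+2z_3(z_3-1)$, lowered by $3$ at the two points $(1,1,1)$ and $(-1,0,0)$. The results of [5] on greedy systems do not depend on that theorem.

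## 7. Concluding Remarks

Theorems 3.3 and 4.3 determine the least number, and the least dimension, of the integral points of a $d$-dimensional integrally greedy polytope. The answers are the same for bounded subdifferentials of integer-valued integrally convex functions, even for functions that are finite everywhere.

Two of our estimates are not exact. First, the least dimension spanned by the lexicographically optimal solutions alone lies between $\log_3(2d+1)$ and $\lceil\log_2(d+1)\rceil$. Second, for $d\ge3$, the least $k_0$ such that every denominator $k\ge k_0$ recovers the dimension of every such polytope lies between $d-1$ and $(d+1)^{152}$. We have not tried to optimize the exponent, and we do not know whether a linear bound holds.
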